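# Minimax Estimation of Conditional Densities in Smooth Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Summary

We find, up to logarithmic factors, the minimax $L^1$ risk for estimating the conditional density of a bounded stationary system $Y_t=F(X_t,e_t)$. The map $F$ has $s$ derivatives in the $d$-dimensional state, and the density has $\alpha$ derivatives in the $q$-dimensional response. The noise need not be additive and may have any dimension. At a fixed noise level the rate is $n^{-\alpha/(2\alpha+q+d_*)}$, for an explicit effective dimension $d_*$ which is at most $2\alpha+1$ when $s\ge d$. Linear smoothers, such as locally polynomial regression with preassigned bandwidths, cannot reduce the dimension below $d$, however large $s$ is. The gain is achieved by a recursive estimator based on mixtures of local polynomials, with no mixing condition on the data. We also find how the rates depend on the noise level. Under further smoothness and design conditions, we estimate two measures of initial-value sensitivity at rates governed by $d_*$.

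*Some key words:* Conditional density function; Curse of dimensionality; Fisher information; Locally polynomial mixture; Minimax rate; Nonlinear time series.

## 1 Introduction

The future of a noisy dynamical system is described by a conditional distribution. Fan, Yao and Tong (1996) considered general systems of the form

$$Y_t=F(X_t,e_t), \tag{1.1}$$

where $X_t\in R^d$ is the present state, $Y_t\in R^q$ is the next state or a part of it, and $e_t$ is noise. They estimated the conditional density $g(y|x)$ by locally polynomial regression, and used its derivative in $x$ to measure sensitivity to initial values.

Their analysis, like most later work, assumes smoothness of $g$ and makes no use of the smoothness of $F$. If $g$ has $\alpha$ derivatives in each variable, the optimal rate is $n^{-\alpha/(2\alpha+q+d)}$, which deteriorates quickly with $d$. For minimax theory of this kind see Efromovich (2007), Li et al. (2022) and Bilodeau et al. (2023), and for Markov chains see Sart (2014). Yet the dynamics are often much smoother than the noise density. A linear model has $g(y|x)=\rho(y-Ax)$, which is no smoother in $x$ than $\rho$ is in $y$.

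When the noise is additive, one can first remove the conditional mean (cf. Hyndman et al. 1996). Additivity is lost, however, as soon as a nonlinear system is iterated. Other structures that have been exploited include mixtures of linear regressions with Gaussian errors (Jiang and Guntuboyina 2021), a smoothly varying manifold of responses (Tang and Yang 2025), and neural network generators (Chai et al. 2026). Dombry et al. (2023) and Bénézet et al. (2024) allow general conditional laws under Wasserstein loss, with smoothness of order at most one in $x$. To our knowledge, the optimal rate for the density in (1.1), with smooth dynamics and unstructured noise, has not been determined.

Our first aim is to determine it. Suppose that $F(\cdot,e)$ has $s\ge1$ bounded derivatives, uniformly in $e$, that $g$ has $\alpha$ derivatives in $y$, and that the system is bounded and stationary. At a fixed noise level, the minimax $L^1$ rate is, up to logarithms,

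$$n^{-\alpha/(2\alpha+q+d_*)},\qquad d_*=\max\Big\{\frac{(\alpha+1)d}{s},\ \min\Big(d,\ 2\alpha+\frac ds\Big)\Big\}. \tag{1.2}$$

Thus, for very smooth dynamics, the curse of dimensionality stops at dimension $2\alpha$. No linear smoother has this property. The lower bound behind (1.2) holds for autoregressions as well as for independent data. Our second aim is to carry the gain over to the derivative of $g$ and to the two sensitivity measures of Fan, Yao and Tong (1996).

Our estimator puts the local polynomials inside the kernel and mixes over them. It draws on exponentiated-gradient fitting of mixtures (Helmbold et al. 1997), algorithmic chaining (Gaillard and Gerchinovitz 2015, Cesa-Bianchi et al. 2017), and nested exponential weights on trees (Hoda et al. 2010). The lower bound uses nearly orthogonal ridge functions, as in the approximation theory of neural networks (Barron 1993, Makovoz 1996, Siegel and Xu 2024). The failure of linear methods is of the type identified by Donoho et al. (1990).

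Section 2 gives the estimators, their bandwidths, two examples and the minimax results. Section 3 treats sensitivity. Proofs are in the appendix.

## 2 Estimation of conditional density

### 2.1 Estimators

We observe $Z_t=(X_t,Y_t)\in[0,1]^d\times[0,1]^q$, $1\le t\le n$, from (1.1). The $e_t$ are identically distributed on an arbitrary measurable space, and $e_t$ is independent of $(Z_1,\ldots,Z_{t-1},X_t)$. Both $F$ and the law of the noise are unknown. The model is indexed by a real $s\ge1$, an integer $\alpha\ge1$, a noise level $\sigma\in(0,1]$ and a bound $B$; see §2.4. Write

$$\beta=d/s,\qquad L=\log n .$$

Let $K$ be the standard normal density on $R^q$ and $K_h(y)=h^{-q}K(y/h)$. Following Fan, Yao and Tong (1996), we first estimate the regression function

$$g_h(y|x):=E\{K_h(y-Y_t)\mid X_t=x\}=E\,K_h\{y-F(x,e)\}. \tag{2.1}$$

We give two recursive rules. Each depends on $h$ and on a tolerance $\delta\in(0,1]$, and produces an estimate $p_t(y|x)$ of (2.1) from $Z_1,\ldots,Z_{t-1}$.

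*The regression rule.* Divide $[0,1]^d$ into cubes of side $b$, where $1/b$ is the least integer for which $b\le\min\{h,(h\delta)^{1/s}\}$. If $x$ lies in the cube $Q$ with lowest corner $x_Q$, let $v(x)$ be the vector of all monomials of degree at most $2L$ in $(x-x_Q)/b$. With sums over those $i<t$ for which $X_i\in Q$, put

$$p_t(y|x)=v(x)^T\Big\{I+v(x)v(x)^T+\sum_i v(X_i)v(X_i)^T\Big\}^{-1}\sum_i v(X_i)K_h(y-Y_i). \tag{2.2}$$

This is locally polynomial regression in the ridge form of Vovk (2001) and Azoury and Warmuth (2001).

*The mixture rule.* Here we approximate $F(\cdot,e)$ in the last member of (2.1) by local polynomials. Call a dyadic cube of side $2^{-l}$ a cube of level $l$, and put

$$a_l=2^{-ls},\qquad \eta_l=\delta^2h^{q+2}a_l^{-2}L^{-2}.$$

We use the levels $l_0\le l\le l_1$, where $l_0$ and $l_1$ are the least nonnegative integers with $a_{l_0}\le h$ and $a_{l_1}\le h\delta L^{-2}$.

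Let $C_0$ be a large constant depending on $d,q,s,B$. Let $\mathcal P$ be the finite set of $R^q$-valued polynomials of degree less than $s$ whose coefficients are multiples of $a_{l_1}$ in $[-C_0,C_0]$. Write $\|P\|_Q$ for the sum of the absolute values of the coefficients of $P$ after $Q$ has been rescaled to the unit cube. On a cube $Q$ of level $l>l_0$, the successors of $P$ are

$$\mathcal P_Q(P)=\{P'\in\mathcal P:\ \|P'-P\|_Q\le C_0a_l\}.$$

At level $l_0$ put $\mathcal P_Q(P)=\mathcal P$, whatever $P$ is.

Suppose that score functions $r_1,\ldots,r_{t-1}$ on $R^q$ have been computed. Starting from level $l_1$, define for each cube $Q$ of level $l$

$$V_Q(P)=\begin{cases}\sum_{i<t:\,X_i\in Q}r_i\{P(X_i)\}&(l=l_1),\\[2pt] \sum_{Q'}U_{Q'}(P)&(l<l_1),\end{cases}\qquad U_Q(P)=\frac1{\eta_l}\log\sum_{P'\in\mathcal P_Q(P)}e^{\eta_lV_Q(P')}, \tag{2.3}$$

where $Q'$ runs over the subcubes of $Q$ of level $l+1$.

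Given $x$, let $Q_l$ be the cube of level $l$ containing it. Consider the Markov chain $P_{l_0},\ldots,P_{l_1}$ in which $P_l$ is drawn from $\mathcal P_{Q_l}(P_{l-1})$ with probability proportional to $\exp\{\eta_lV_{Q_l}(P_l)\}$. With $E_0$ denoting expectation over this chain, put

$$p_t(y|x)=E_0\,K_h\{y-P_{l_1}(x)\}. \tag{2.4}$$

When $Z_t$ arrives, the next score is obtained from the weighted residual:

$$w_t(y)=\frac{K_h(y-Y_t)-p_t(y|X_t)}{1+p_t(y|X_t)},\qquad r_t(u)=\int w_t(y)K_h(y-u)\,dy. \tag{2.5}$$

*The final estimator.* For either rule, let $\hat g_h$ be the average over $t=1,\ldots,n$ of $p_t$ computed from the most recent $t-1$ observations. This way of averaging is taken from Han et al. (2021). To remove the bias of the Gaussian kernel, put

$$\hat g(y|x)=\sum_{j=1}^{\alpha}(-1)^{j+1}\binom{\alpha}{j}\hat g_{jh}(y|x)\qquad(y\in[0,1]^q), \tag{2.6}$$

and $\hat g=0$ elsewhere.

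### 2.2 Selection of bandwidths

Assume that $n\sigma^{q+\beta}\ge1$, and define

$$\delta_1=(n\sigma^{q+\beta})^{-\frac{\alpha}{2\alpha+q+(\alpha+1)\beta}},\qquad \delta_2=(n\sigma^{q+\beta})^{-\frac{\alpha}{4\alpha+q+\beta}},\qquad \delta_3=(n\sigma^{q+d})^{-\frac{\alpha}{2\alpha+q+d}}. \tag{2.7}$$

For the mixture rule take $\delta=\max(\delta_1,\delta_2)$. For the regression rule, which we use only when $\delta_3\le1$, take $\delta=\max(\delta_1,\delta_3)$. In both cases take $h=\sigma\delta^{1/\alpha}$. We prefer the rule with the smaller tolerance, which is

$$\delta_*=\max\{\delta_1,\min(\delta_2,\delta_3)\}. \tag{2.8}$$

When $\sigma=1$ this is (1.2).

These choices use $s,\alpha,\sigma$ and $B$; we do not study data-driven selection. There are polynomially many cubes and polynomials in (2.3), so (2.6) requires a number of elementary operations and $q$-dimensional integrals that is polynomial in $n$. The degree of this polynomial grows quickly with $d$ and $s$.

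### 2.3 Examples

**Example 1.** Let $X_{t+1}=f(X_t)+\sigma\epsilon_t$ remain in the unit cube, where $f$ has $s$ bounded derivatives and the density of the independent $\epsilon_t$ has $\alpha$ integrable derivatives. A weakly perturbed logistic map is a typical case. Conditions (C1) and (C2) below hold with $q=d$.

They also hold for the law of $X_{t+m}$ given $X_t$, with $B$ depending on $m$. Indeed, the $m$-step map is a composition of smooth maps, and the $m$-step density is a mixture of one-step densities. The noise is now non-additive and $md$-dimensional, and our results apply to every $m$th observation of a stationary path.

If $\sigma=n^{-\kappa}$, the risk of the mixture rule decays polynomially for $\kappa<1/(d+d/s)$. By Theorem 3, no linear smoother is consistent uniformly over (C1) and (C2) once $\kappa\ge1/(2d)$. Thus for small noise and $s>1$ there is a gain even in dimension one.

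**Example 2.** Let $Y_t=F(Y_{t-1},\ldots,Y_{t-d},e_t)$ be a scalar autoregression with $\alpha=2$ and $\sigma=1$. The classical rate is $n^{-2/(5+d)}$. If $s\ge d$, then (1.2) is at least as fast as $n^{-1/5}$, whatever the order $d$. For every $d\ge4$ its exponent tends to $2/9$ as $s\to\infty$.

### 2.4 Sampling properties

We use the following conditions.

(C1) For every $e$, $F(\cdot,e)$ maps $[0,1]^d$ into $[0,1]^q$. Its derivatives of order less than $s$ are bounded by $B$, and those of the highest such order $m$ are Hölder continuous with exponent $s-m$ and constant $B$.

(C2) For every $x$, $F(x,e)$ has a density $g(\cdot|x)$ on $R^q$ whose weak partial derivatives of order $\alpha$ have $L^1$ norm at most $B\sigma^{-\alpha}$.

(C3) The process $\{Z_t\}$ is strictly stationary.

We do not assume mixing, ergodicity, a design density, or a lower bound on $g$. The risk is the error of the next predictive density,

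$$\mathcal R_n(\hat g)=E\int|\hat g(y|X_{n+1})-g(y|X_{n+1})|\,dy.$$

For independent data this is the usual integrated $L^1$ risk.

In Theorems 1–3, $\sigma$ may vary with $n$ in the range $n^{-1/(q+\beta)}\le\sigma\le1$. The statements hold for all large $n$. Positive constants $c$ and $C$, and the meaning of "large", depend only on $d,q,s,\alpha,B$.

**Theorem 1.** *Under (C1)–(C3), the estimator (2.6) based on the mixture rule satisfies*

$$\mathcal R_n(\hat g)\le L^C\max(\delta_1,\delta_2).$$

*If $\delta_3\le1$, the estimator based on the regression rule satisfies $\mathcal R_n(\hat g)\le L^C\max(\delta_1,\delta_3)$. Hence the preferred rule has risk at most $L^C\delta_*$.*

For the lower bounds we consider two designs.

(D1) The $Z_t$ are independent and $X_t$ is uniform on $[0,1]^d$.

(D2) We have $d=pq$, and $X_t=(Y_{t-1},\ldots,Y_{t-p})$ is the state of a stationary autoregression.

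**Theorem 2.** *Suppose that $B$ exceeds a constant depending on $d,q,s,\alpha$. Under either (D1) or (D2),*

$$\inf_{\hat g}\,\sup\,\mathcal R_n(\hat g)\ge c\,\delta_*/L,$$

*where the infimum is over all estimators and the supremum is over all systems satisfying (C1)–(C3).*

Call an estimator *linear* if it has the form $\hat g(y|x)=\sum_{t}\gamma_t(x,y,Y_t)$, where the functions $\gamma_t$ may depend on $X_1,\ldots,X_n$. This covers kernel, nearest-neighbour, series and locally polynomial estimators of any order, provided that their tuning does not depend on the responses.

**Theorem 3.** *Under (D1), with $B$ and the supremum as in Theorem 2, every linear estimator satisfies*

$$\sup\,\mathcal R_n(\hat g)\ge c\min(1,\delta_3).$$

**Remark 1.** The regression rule is linear. So under (D1) the best linear rate is $\min\{1,\max(\delta_1,\delta_3)\}$, up to logarithms. When $\sigma=1$, it is polynomially slower than the minimax rate exactly when $s>\alpha+1$ and $d(1-1/s)>2\alpha$. The new rate $\delta_2$ comes from systems in which the Jacobian of $F$, that is, the response to a change of initial value, is itself random.

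**Remark 2.** The bound for the mixture rule uses (C1) only through covering numbers. Suppose instead that $F(\cdot,e)$ is a random element of a class having $a$-nets, in the uniform norm, of logarithmic cardinality $O(a^{-\beta})$. Use the whole state space as the only cube at each level, an $a_l$-net in place of $\mathcal P$ at level $l$, and the uniform norm in place of $\|\cdot\|_Q$. The same proof gives the bound $L^C\max(\delta_1,\delta_2)$, although the computation is no longer polynomial.

## 3 Initial-value sensitivity

### 3.1 Sensitivity measures and their estimators

Let $\dot g$ be the gradient of $g(y|x)$ in $x$. The two measures of Fan, Yao and Tong (1996) are

$$I_1(x)=\int\dot g\,\dot g^T\,dy,\qquad I_2(x)=\int_{g>0}\dot g\,\dot g^T/g\,dy .$$

The second is the Fisher information about the initial value. We estimate them on a closed cube $\mathcal S\subset(0,1)^d$, taking $\sigma=1$ and adding two conditions.

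(C4) All partial derivatives of $g(y|x)$ in $(x,y)\in[0,1]^d\times R^q$ of order at most $\alpha$ are continuous and bounded by $B$.

(C5) For some lag $k\ge1$ and some $c_0>0$, the conditional law of $X_{t+k}$ given $Z_1,\ldots,Z_t$ is at least $c_0$ times Lebesgue measure on a fixed neighbourhood of $\mathcal S$.

Condition (C4) implies (C2). Let $\hat g$ be the preferred estimator of §2.2, computed from every $k$th observation, and now put

$$h=n^{-1/(2\alpha+q+d_*)}.$$

Let $W$ be a smooth, compactly supported kernel on $R^d$ with integral one and vanishing moments of orders $1,\ldots,\alpha$. Define

$$\tilde g(y|x)=\int W_h(x-x')\hat g(y|x')\,dx'.$$

Let $u_1$ and $u_2$ be the vectors

$$\dot{\tilde g}\qquad\text{and}\qquad \dot{\tilde g}\big/\{\max(\tilde g,0)+h^{2\alpha/3}\}^{1/2},$$

with each coordinate truncated at $\pm L$. Our estimators are $\hat I_j(x)=\int u_ju_j^T\,dy$, $j=1,2$.

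### 3.2 An asymptotic result

Constants may now depend also on $W$ and on the quantities in (C5).

**Theorem 4.** *Assume (C1) and (C3)–(C5), with $\alpha\ge2$. For large $n$,*

$$E\int_{\mathcal S}\!\int|\dot{\tilde g}-\dot g|\,dy\,dx\le L^Ch^{\alpha-1},\qquad E\int_{\mathcal S}|\hat I_1-I_1|\,dx\le L^Ch^{\alpha-1}.$$

*If $\alpha\ge3$, then also*

$$E\int_{\mathcal S}|\hat I_2-I_2|\,dx\le L^Ch^{(\alpha-2)/3}.$$

*If $s\ge\alpha+1$ and $B$ is large enough, then under (D1) every estimator of $\dot g$ has maximum risk at least $ch^{\alpha-1}/L$, in the first of these losses, over (C1) and (C4).*

**Remark 3.** For $s\ge d$ all three exponents are bounded away from zero independently of $d$. No lower bound on $g$ is needed for $I_2$. Optimality is asserted only for $\dot g$; the two functionals may admit faster rates.

## Appendix — Proofs

**Proof of Theorem 1.** Write $\|\cdot\|$ for the norm of $L^1([0,1]^q)$, and $\|\cdot\|_1,\|\cdot\|_2$ for norms over the whole space. Put

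$$N_1=h^{-q}(h\delta)^{-\beta},\qquad N_2=h^{-q-\beta}\delta^{-2},\qquad N_3=h^{-q-d}.$$

We show that, for $n^{-2}\le h\le\alpha$ and $n^{-1}\le\delta\le1$,

$$\frac1n\sum_{t=1}^nE\|p_t(\cdot|X_t)-g_h(\cdot|X_t)\|\le L^C\{\delta+(N/n)^{1/2}\}, \tag{A.1}$$

where $N=N_1+N_2$ for the mixture rule and $N=N_1+N_3$ for the regression rule.

This suffices. By stationarity, $(Z_{n-t+2},\ldots,Z_n,X_{n+1})$ has the law of $(Z_1,\ldots,Z_{t-1},X_t)$. So (A.1) also bounds $E\|\hat g_h(\cdot|X_{n+1})-g_h(\cdot|X_{n+1})\|$. Next, with $\xi$ standard normal,

$$g(y|x)-\sum_{j=1}^\alpha(-1)^{j+1}\binom\alpha jg_{jh}(y|x)=E\sum_{j=0}^\alpha(-1)^j\binom\alpha jg(y-jh\xi\,|\,x).$$

The sum on the right is a finite difference of order $\alpha$, so (C2) bounds the $L^1$ norm by $C(h/\sigma)^\alpha$. Finally, when $h=\sigma\delta^{1/\alpha}$, the ratio $N_i/(n\delta^2)$ decreases in $\delta$ and equals one at $\delta=\delta_i$. The choices of §2.2 lie in the stated ranges, and the theorem follows.

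Steps (a)–(c) prove (A.1) for the mixture rule, and step (d) proves it for the regression rule. We suppress the argument $X_t$ where possible.

(a) *A potential.* Let $\Phi_t$ be the sum of $U_Q$ over the cubes of level $l_0$, computed from $r_1,\ldots,r_{t-1}$. We have $\log|\mathcal P|\le CL$, there are at most $CL$ levels, and level $l$ has $a_l^{-\beta}$ cubes. Each $U_Q(P)$ exceeds the largest $V_Q(P')$ by at most $\eta_l^{-1}\log|\mathcal P|$. Hence

$$\Phi_1\le CL\sum_la_l^{-\beta}\eta_l^{-1}=CL^3h^{-q-2}\delta^{-2}\sum_la_l^{2-\beta}\le L^C(N_1+N_2), \tag{A.2}$$

because the largest term of the last sum is at $l_0$ or $l_1$.

For each $e$ and each cube $Q$ of level $l$, let $P_{e,Q}\in\mathcal P$ be the Taylor polynomial of $F(\cdot,e)$ at $x_Q$, with its coefficients rounded. It is within $Ca_l$ of $F(\cdot,e)$ on $Q$. On polynomials of bounded degree, $\|\cdot\|_Q$ is equivalent to the uniform norm on $Q$. So, for large $C_0$, each $P_{e,Q}$ is a successor of the polynomial chosen on the parent cube.

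Let $\bar F(\cdot,e)$ equal $P_{e,Q}$ on each cube $Q$ of level $l_1$. Since $U_Q(P)\ge V_Q(P')$ for every successor $P'$,

$$\Phi_{n+1}\ge\sum_{t=1}^nr_t\{\bar F(X_t,e)\}\quad\text{for every }e. \tag{A.3}$$

(b) *One update.* We claim that, for any data,

$$\Phi_{t+1}-\Phi_t\le\int w_t\,p_t\,dy+C\delta^2. \tag{A.4}$$

For $0\le\omega\le1$, let $\Phi(\omega)$ be the potential computed from $r_1,\ldots,r_{t-1},\omega r_t$. Let $\pi_\omega$ and $E_\omega$ be the law and expectation of the corresponding chain at $x=X_t$. Put

$$R=r_t\{P_{l_1}(X_t)\},\qquad M_l=E_\omega(R\mid P_{l_0},\ldots,P_l),\qquad M_{l_0-1}=E_\omega R.$$

Only cubes containing $X_t$ are affected by $\omega$. Backward induction in (2.3) shows that $V_{Q_l}(P_l)$ and $U_{Q_l}(P_{l-1})$ have derivatives $M_l$ and $M_{l-1}$ in $\omega$. The transition probabilities are $\exp[\eta_l\{V_{Q_l}(P_l)-U_{Q_l}(P_{l-1})\}]$. Therefore

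$$\Phi'=E_\omega R,\qquad \frac{d\log\pi_\omega}{d\omega}=\sum_l\eta_l(M_l-M_{l-1}),\qquad \Phi''=\sum_l\eta_lE_\omega(M_l-M_{l-1})^2. \tag{A.5}$$

In particular $\Phi'(0)=\int w_tp_t\,dy$.

Put $R_{l_0}=0$, and $R_l=r_t\{P_{l-1}(X_t)\}$ for $l>l_0$. Since $\int|w_t|\le2$, the function $r_t$ is bounded by $Ch^{-q}$ and has Lipschitz constant $Ch^{-q-1}$. Also $a_{l_0}\ge ch$, and $|P_{l_1}(X_t)-P_{l-1}(X_t)|\le Ca_l\le Ch$ for $l>l_0$. Hence $|R-R_l|\le Ch^{-q-1}a_l$ at every level.

As $R_l$ is known before $P_l$ is drawn, the same bound holds for $|M_l-M_{l-1}|$. The middle expression in (A.5) is thus at most

$$C\delta^2hL^{-2}\sum_la_l^{-1}\le C\delta$$

in absolute value. It follows that $\pi_\omega\le C\pi_0$, and so

$$E_\omega(M_l-M_{l-1})^2\le E_\omega(R-R_l)^2\le CE_0(R-R_l)^2 .$$

The Gaussian kernel satisfies $K(z)^2\le K(z)$, and $\{K(z+u)-K(z)\}^2\le C|u|^2K(z)$ for $u$ in a bounded set. Moreover $|w_t|\le\nu/(1+p_t)$, where $\nu=K_h(\cdot-Y_t)+p_t$ has integral two. The Cauchy–Schwarz inequality and (2.4) give

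$$E_0(R-R_l)^2\le Ch^{-q-2}a_l^2\int\nu\,\frac{E_0K_h\{y-P_{l_1}(X_t)\}}{(1+p_t)^2}\,dy\le Ch^{-q-2}a_l^2 .$$

Each term of $\Phi''$ is therefore at most $C\delta^2L^{-2}$, and (A.4) follows.

(c) *The risk.* Let $\bar g(y|x)=EK_h\{y-\bar F(x,e)\}$. Integrate (A.3) over the law of $e$ and combine it with (A.4):

$$\sum_t\int w_t(\bar g-p_t)\,dy\le\Phi_1+Cn\delta^2 .$$

Given $(Z_1,\ldots,Z_{t-1},X_t)$, the mean of $w_t$ is $(g_h-p_t)/(1+p_t)$. Put $\Delta_t=\int(g_h-p_t)^2/(1+p_t)\,dy$. Since $2(g_h-p_t)(\bar g-p_t)\ge(g_h-p_t)^2-(\bar g-g_h)^2$,

$$\sum_tE\Big\{\Delta_t-\int\frac{(\bar g-g_h)^2}{1+p_t}\,dy\Big\}\le2\Phi_1+Cn\delta^2. \tag{A.6}$$

Now $|F-\bar F|\le Ch\delta L^{-2}$. If $|u|\le C\delta L^{-2}$, then $|K(z+u)-K(z)|$ is at most $C\delta L^{-1}K(z)$ for $|z|\le L$, and at most $Ce^{-|z|^2/4}$ for $|z|>L$. Consequently

$$|\bar g-g_h|\le C\delta L^{-1}g_h+\zeta,\qquad \|\zeta\|_2\le Ch^{-q/2}e^{-L^2/8}\le\delta .$$

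Also $\int g_h^2/(1+p_t)\,dy\le2\Delta_t+2$. So for large $n$ the integral in (A.6) is at most $\Delta_t/2+C\delta^2$, and

$$\sum_tE\Delta_t\le4\Phi_1+Cn\delta^2 .$$

By the Cauchy–Schwarz inequality, $\|p_t-g_h\|^2\le2\Delta_t$. With (A.2), this proves (A.1) for the mixture rule.

(d) *The regression rule.* Fix a cube $Q$ of side $b$, and let $P_e$ be the Taylor polynomial of $F(\cdot,e)$ at $x_Q$. Replacing $F$ by $P_e$ in (2.1) changes $g_h(\cdot|x)$, for $x\in Q$, by at most $Cb^s/h\le C\delta$ in $L^1$.

The function $u\mapsto EK_h\{y-P_e(x_Q+bu)\}$ is entire. For complex $u$ with all $|u_i|\le2$, the imaginary part of $P_e$ is at most $Cb\le Ch$ in size, so $|K_h(y-P_e)|\le CK_h(y-\mathrm{Re}\,P_e)$. By Cauchy's formula, the Taylor coefficients $\mu_j(y)$ satisfy

$$\|\mu_j\|_1\le C2^{-|j|},\qquad\|\mu_j\|_2\le Ch^{-q/2}2^{-|j|}.$$

The terms of degree above $2L$ contribute at most $C/n$ in $L^1$. Hence, for $X_t\in Q$ and $v_t=v(X_t)$,

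$$K_h(\cdot-Y_t)=z_t+\zeta_t,\qquad z_t=\mu^Tv_t+\epsilon_t .$$

Here $\epsilon_t=K_h(\cdot-Y_t)-g_h(\cdot|X_t)$ is a martingale difference, $\|\zeta_t\|_1\le C\delta$ and $\|z_t\|_2^2\le Ch^{-q}$.

Let all sums run over the $n_Q$ observations in $Q$. Put

$$S_t=I+\sum_{i\le t}v_iv_i^T,\qquad \kappa_{ti}=v_t^TS_t^{-1}v_i,\qquad \hat z_t=\sum_{i<t}\kappa_{ti}z_i .$$

The inequality of Vovk (2001) and Azoury and Warmuth (2001) states that, for any real $z_t$ and any vector $\mu$,

$$\sum_t(z_t-\hat z_t)^2\le\sum_t(z_t-\mu^Tv_t)^2+|\mu|^2+\sum_t\kappa_{tt}z_t^2,\qquad \sum_t\kappa_{tt}\le\log\det S_n .$$

Here $\log\det S_n\le L^C$. Apply the inequality at each $y$, integrate, take expectations and sum over the cubes. This gives

$$\sum_{t=1}^nE\|\hat z_t-\mu^Tv_t\|_2^2\le L^Ch^{-q}b^{-d}\le L^C(N_1+N_3).$$

The rest of $p_t-g_h$ is $\sum_{i<t}\kappa_{ti}\zeta_i-\zeta_t$. Since $\sum_{i<t}\kappa_{ti}^2\le\kappa_{tt}$, its $L^1$ norm is at most $C\delta\{1+(n_Q\kappa_{tt})^{1/2}\}$. These norms sum over $Q$ to at most $L^C\delta n_Q$. This proves (A.1). ∎

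**Proof of Theorem 2.** (a) *Nearly orthogonal perturbations.* Fix nonzero $C^\infty$ functions $\chi$ and $\psi_0$ with compact supports in $(0,1)^d$ and $(0,1)^q$. Put $\psi=\partial_1^{d+1}\psi_0$, where $\partial_1$ differentiates in the first coordinate.

Let $h,\ell\in(0,1/4]$. Take maximal grids of cubes of side $\ell$ in $[1/4,1/2]^d$ and of side $h$ in $[1/4,1/2]^q$, with lowest corners $x_i$ and $y_j$. The cube $[1/(16d),1/(8d)]^d$ contains a grid of spacing $h/\ell$ with $\bar J\asymp\max\{1,(\ell/h)^d\}$ points. Choose $J\le\bar J$ of them, $b_1,\ldots,b_J$, and put $A_kx=(b_k^Tx,0,\ldots,0)^T$. For $\lambda=(i,j,k)$ define

$$\phi_\lambda(x,y)=\chi\Big(\frac{x-x_i}{\ell}\Big)\,\psi\Big(\frac{y-A_kx-y_j}{h}\Big).$$

There are $N\asymp J\ell^{-d}h^{-q}$ such functions. At any point, at most one for each $k$ is nonzero. We claim that

$$\Big\|\sum_\lambda c_\lambda\phi_\lambda\Big\|_2^2\le C\ell^dh^q\sum_\lambda c_\lambda^2, \tag{A.7}$$

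where norms are now taken in $(x,y)$.

The inner product of $\phi_\lambda$ and $\phi_{\lambda'}$ vanishes unless $i=i'$. In that case it equals

$$\ell^dh^q\int\chi^2(u)\,\Gamma\{w+(m^Tu,0,\ldots,0)^T\}\,du,$$

where $m=\ell(b_k-b_{k'})/h\in\mathbb Z^d$, $w=\{(A_k-A_{k'})x_i+y_j-y_{j'}\}/h$, and $\Gamma(w)=\int\psi(z)\psi(z+w)\,dz$.

The function $\Gamma$ is $\partial_1^{2d+2}$ of a smooth compactly supported function. Integration by parts in the direction $m$ therefore bounds the inner product by $C\ell^dh^q(1+|m|)^{-2d-2}$. For given $\lambda$ and $k'$, it is nonzero for at most $C(1+|m|)$ values of $j'$. Thus the absolute row sums of the Gram matrix are at most $C\ell^dh^q$, which proves (A.7).

(b) *The systems.* Fix a $C^\infty$ density $\rho$ supported in $[0,7/8]^q$ and equal to a constant $\rho_0>0$ on $[1/8,3/4]^q$. For signs $\theta_\lambda$ and $\tau>0$, put

$$g_{k,\theta}(y|x)=\rho(y-A_kx)+\tau\rho_0\sum_{i,j}\theta_{ijk}\phi_{ijk}(x,y),\qquad g_\theta=\frac1J\sum_kg_{k,\theta}.$$

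We show that these arise from maps satisfying (C1) whenever $\tau$ is small and $\tau h\le C\ell^s$.

Let $\Psi=\partial_1^d\psi_0$. For small real $\xi$, the map $z\mapsto z+(\xi\Psi(z),0,\ldots,0)^T$ is a diffeomorphism of the unit cube with Jacobian $1+\xi\psi$. Let $H(\xi,\cdot)$ be its inverse, which is smooth in both arguments. Draw $e$ from $\rho$. If $e=y_j+hu$ with $u\in[0,1)^q$, set

$$F(x,e)=A_kx+y_j+hH\Big\{\tau\sum_i\theta_{ijk}\chi\Big(\frac{x-x_i}{\ell}\Big),\,u\Big\}.$$

Otherwise set $F(x,e)=A_kx+e$.

Then $F(x,e)$ lies in $[0,1]^q$ and has density $g_{k,\theta}$. The $x$-derivatives of order $r\ge0$ of $F(x,e)-A_kx-e$ are bounded by $C_r\tau h\ell^{-r}$. By interpolation, its Hölder norm of order $s$ is at most $C\tau h\ell^{-s}$, so (C1) holds. To obtain $g_\theta$, make a uniformly distributed $k$ part of the noise.

Now take $\delta=\delta_*$ and $h=\sigma\delta^{1/\alpha}/4$. If $\delta_*=\delta_1$, take

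$$\ell=(h\delta)^{1/s}/4,\qquad J=1 .$$

Otherwise take

$$\ell=h^{1/s}/4,\qquad J=\min(\lfloor\delta^{-2}\rfloor,\bar J).$$

In both cases put $\tau=\delta J^{1/2}/L$. Then $\tau\le1/L$ and $\tau h\le C\ell^s$. Moreover $N\ge cN_1$ in the first case and $N\ge c\min(N_2,N_3)$ in the second. In either case

$$N\ge cn\delta^2\ge n^c. \tag{A.8}$$

Write $g_0=J^{-1}\sum_k\rho(y-A_kx)$ and $\Sigma_\theta=J^{-1/2}\sum_\lambda\theta_\lambda\phi_\lambda$, so that

$$g_\theta=g_0+\rho_0\delta L^{-1}\Sigma_\theta .$$

Let the signs be independent and uniform. By Hoeffding's inequality on a grid of mesh $n^{-C}$, all $y$-derivatives of $\Sigma_\theta$ of order $\alpha$ are uniformly bounded by $Ch^{-\alpha}L^{1/2}$, for $\theta$ in a set $\Theta$ of probability at least $1/2$. Since $\delta h^{-\alpha}=(4/\sigma)^\alpha$, condition (C2) holds for $\theta\in\Theta$.

(c) *Separation.* Let $D=[1/4,1/2]^d\times[0,1]^q$. For a fixed integrable $u$, consider $\Xi(\theta)=\int_D|u-\Sigma_\theta|$. By symmetry, Khintchine's inequality and the Cauchy–Schwarz inequality,

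$$E\,\Xi\ge E\|\Sigma_\theta\|_1\ge cJ^{-1/2}\int\Big(\sum_\lambda\phi_\lambda^2\Big)^{1/2}\ge cJ^{-1}\sum_\lambda\|\phi_\lambda\|_1\ge2c_1$$

for some $c_1>0$. By (A.7), $\Xi$ is a convex function on $R^N$ with Euclidean Lipschitz constant $CN^{-1/2}$.

Talagrand's inequality states that a convex $\Lambda$-Lipschitz function of independent signs deviates from its mean by more than $r$ with probability at most $C\exp(-cr^2/\Lambda^2)$; see Ledoux (2001, Ch. 4). Hence, under the uniform prior on $\Theta$,

$$\sup_u\ \mathrm{pr}\{\Xi(\theta)<c_1\}\le Ce^{-cN}. \tag{A.9}$$

(d) *Information.* We have $g_0=\rho_0$ for $y\in[1/4,3/4]^q$, and the perturbations vanish for other $y$. So (A.7) gives

$$\iint\frac{(g_\theta-g_0)^2}{g_0}\,dy\,dx\le C\delta^2L^{-2}.$$

Also $g_\theta\le C$ everywhere, and $g_\theta\ge\rho_0/2$ for $y\in[1/4,3/4]^q$.

Under (D2) the chain is Feller on a compact space, so it has a stationary law. Under either design, each $X_t$ has a density bounded by $C$. Compare the law of the data with the law obtained from $g_0$ and a uniform $X_1$. The chain rule for Kullback–Leibler information shows that the mutual information between $\theta$ and the data satisfies

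$$\mathcal I\le C+Cn\delta^2L^{-2}=o(N),$$

by (A.8).

We use Fano's inequality in the following form. An event having probability at most $\pi$ when $\theta$ and the data are independent has joint probability at most $(\mathcal I+\log2)/\log(1/\pi)$. Together with (A.9), it shows that every estimator satisfies

$$\int_D|\hat g-g_\theta|\ge c_1\rho_0\delta/L$$

with joint probability tending to one. This proves the theorem under (D1).

Under (D2), the forecast $\hat g(\cdot|X_{n+1})$ is a function of $X_{n+1}$ and of $(Z_1,\ldots,Z_{n-p})$. Given the latter, $X_{n+1}$ has density at least $(\rho_0/2)^p$ on $[1/4,1/2]^d$. So $\mathcal R_n$ is at least a constant times the integrated risk over $D$ of an estimator based on $n-p$ observations, and the same bound applies. ∎

**Proof of Theorem 3.** Use the preceding construction with

$$\delta=\min(1,\delta_3),\qquad h=\sigma\delta^{1/\alpha}/4,\qquad \ell=1/4,\qquad J=\bar J\asymp h^{-d},\qquad \tau=c\delta .$$

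Then $nh^{q+d}\le\delta^{-2}$. Every $g_{k,\theta}$ satisfies (C1) and (C2), and so does the null model $g(y|x)=\rho(y)$. Let $\mathcal R$ be the maximum risk of a linear estimator, which we may assume finite. An integrable sum of independent terms has integrable summands, so the conditional expectations below exist almost everywhere.

Put $f_{k,\theta}=\sum_{i,j}\theta_{ijk}\phi_{ijk}$, and define

$$\zeta_{k,\theta}(x,y)=f_{k,\theta}(x,y)-\sum_t\int\gamma_t(x,y,y')f_{k,\theta}(X_t,y')\,dy' .$$

Given the design, the biases under $g_{k,-\theta}$ and $g_{k,\theta}$ differ by $2\tau\rho_0\zeta_{k,\theta}$. Hence $E\|\zeta_{k,\theta}\|_1\le C\mathcal R/\delta$.

Multiply the last display by the bounded function $f_{k,\theta}(x,y)$, and average over $k$ and $\theta$. With $T_{xy}(x',y')=J^{-1}\sum_\lambda\phi_\lambda(x,y)\phi_\lambda(x',y')$, we obtain

$$T_{xy}(x,y)=\sum_t\int\gamma_t(x,y,y')T_{xy}(X_t,y')\,dy'+\zeta(x,y),\qquad E\|\zeta\|_1\le C\mathcal R/\delta. \tag{A.10}$$

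The function $T_{xy}$ is bounded by $C$, integrates to zero in $y'$, and vanishes unless $\rho(y')=\rho_0$. By (A.7), $\|T_{xy}\|_2^2\le Ch^{q+d}$.

Fix $(x,y)$ and the design, and work under the null model, writing $E'$ for conditional expectation. Let $Y_t'$ be independent copies of the $Y_t$, and put

$$D_t=\gamma_t(x,y,Y_t)-\gamma_t(x,y,Y_t'),\qquad T_t=T_{xy}(X_t,Y_t),\qquad \nu=\sum_tE'T_t^2 .$$

The sum in (A.10) equals $\rho_0^{-1}\sum_tE'(D_tT_t)$.

For each $t$, Markov's inequality shows that the event $G=\{\sum_iT_i^2\le C+2\nu\}$ has probability at least $1/2$ given $(Y_t,Y_t')$. The $D_t$ are independent and symmetric. So the Cauchy–Schwarz and Khintchine inequalities give

$$\sum_tE'|D_tT_t|\le2E'\Big(1_G\sum_t|D_tT_t|\Big)\le C(1+\nu)^{1/2}E'\Big(\sum_tD_t^2\Big)^{1/2}\le C(1+\nu)^{1/2}E'|\hat g(y|x)-\rho(y)| .$$

Averaged over the design, $\nu$ is at most $Cnh^{q+d}\le C\delta^{-2}$. Hence, for large $C_1$, the set of designs and points $(x,y)\in[0,1]^{d+q}$ on which $\nu\le C_1\delta^{-2}$ has measure as close to one as we wish. The left side of (A.10) is bounded, and its integral is at least $c$. Integrating (A.10) over that set gives $c/2\le C\mathcal R/\delta$. ∎

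**Proof of Theorem 4.** The subsampled process satisfies the assumptions of Theorem 1, with $\delta_*\asymp h^\alpha$. By (C5), the expected $L^1$ error of $\hat g$, integrated over a neighbourhood of $\mathcal S$, is at most $L^Ch^\alpha$. Convolution with $W_h$ or with its gradient multiplies this error by at most $C$ or $C/h$. By (C4), the corresponding biases are $O(h^\alpha)$ and $O(h^{\alpha-1})$. Therefore

$$E\int_{\mathcal S}\!\int\big(|\tilde g-g|+h|\dot{\tilde g}-\dot g|\big)\,dy\,dx\le L^Ch^\alpha. \tag{A.11}$$

This is the first assertion. The second follows because $\dot g$ is bounded and $|u_1|\le CL$.

For $I_2$, note that $0\le g\pm u\,\partial g/\partial x_i+Bu^2/2$ for $x\in\mathcal S$ and small $u>0$. Taking $u=cg^{1/2}$ gives the inequality of Glaeser (1963),

$$|\dot g|\le Cg^{1/2}.$$

Put $\varepsilon=h^{2\alpha/3}$ and $u_*=\dot g/(g+\varepsilon)^{1/2}$. Then $u_*$ is bounded, and

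$$|u_2-u_*|\le\varepsilon^{-1/2}|\dot{\tilde g}-\dot g|+C\varepsilon^{-1}|\tilde g-g| .$$

By (A.11), the expected integral over $\mathcal S$ of $|\hat I_2-\int u_*u_*^Tdy|$ is at most $L^C(h^{2\alpha/3-1}+h^{\alpha/3})$, which is within the required bound.

It remains to compare $\int u_*u_*^Tdy$ with $I_2$. We use polynomial approximation in the manner of Yomdin (1983). Let $0<r\le B$, fix all variables except $x_i$, and divide $[0,1]$ into at most $Cr^{-1/\alpha}$ intervals of length at most $r^{1/\alpha}$.

On each interval, the Taylor polynomial $P$ of $g$ of degree $\alpha-1$ satisfies $|g-P|\le Cr$ and $\int|g'-P'|\le Cr$. Also $\int_{|P|\le Cr}|P'|\le Cr$, since $P$ has at most $\alpha$ monotone pieces. Hence $\iint_{g\le r}|\dot g|\le Cr^{1-1/\alpha}$. With Glaeser's inequality,

$$\int_{\mathcal S}\int_{r/2<g\le r}\frac{|\dot g|^2}{g}\,dy\,dx\le Cr^{1/2-1/\alpha}.$$

Summing over $r=2^{-j}B$, $j\ge0$, and using $\alpha\ge3$, we get

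$$\int_{\mathcal S}\int_{g>0}\frac{|\dot g|^2}{g}\,\frac{\varepsilon}{g+\varepsilon}\,dy\,dx\le C\sum_r\min(1,\varepsilon/r)\,r^{1/2-1/\alpha}\le C\varepsilon^{1/2-1/\alpha}=Ch^{(\alpha-2)/3}.$$

This proves the bound for $\hat I_2$.

For the lower bound, repeat the proof of Theorem 2 with $\sigma=1$, placing the cubes of side $\ell$ in $\mathcal S$. The $h$ of that proof is a constant multiple of the present one. Since $s\ge\alpha+1$, we have $\ell\ge ch$. The argument defining $\Theta$ then applies to all derivatives in $(x,y)$ of order at most $\alpha$, and gives (C4).

With arguments as in the definition of $\phi_\lambda$,

$$h\,\frac{\partial\phi_\lambda}{\partial x_1}=\frac h\ell\,(\partial_1\chi)\,\psi-b_{k1}\,\chi\,\partial_1\psi .$$

Each term is a bounded multiple of a function of the type treated in step (a), so these derivatives satisfy (A.7). Their $L^1$ norms are at least $c\ell^dh^q$, because $b_{k1}\ge1/(16d)$ and $\chi\,\partial_1\psi$ is not a multiple of $(\partial_1\chi)\psi$. Thus (A.9) holds with $h\,\partial\Sigma_\theta/\partial x_1$ in place of $\Sigma_\theta$. Step (d) now gives the lower bound $c\delta/(hL)\asymp h^{\alpha-1}/L$. ∎
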